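# NULL CONTROLLABILITY OF QUASILINEAR EDDY CURRENT EQUATIONS BY A COIL ADJACENT TO THE CONDUCTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasilinear eddy current equations are studied for a smooth, connected, homogeneous conductor surrounded by an insulator. The control is a divergence-free current in an arbitrarily small part of the insulator adjacent to the conductor. The $|\mathbf B|$-$|\mathbf H|$ curve is strongly monotone and Lipschitz, has bounded magnetization, and has a nonzero nonlinear term of some order $p\ge2$ at the origin. We prove that every initial state can be driven exactly to zero in finite time. For a linear material, this fails already in a ball. For a simply connected conductor, all states can be driven to zero in arbitrarily short time if and only if the vector Dirichlet Laplacian has no divergence-free eigenfunction. Otherwise, the worst-case minimal time grows logarithmically with the size of the data, and we determine the leading constant.

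*2020 Mathematics Subject Classification.* Primary: 93B05, 35K59; Secondary: 35Q61, 78A25.

*Key words and phrases.* Eddy currents, quasilinear degenerate parabolic equation, null controllability, minimal time, skin effect.

**1. Introduction.** We investigate the controllability of the magnetic field in a ferromagnetic body that is driven by a coil in the surrounding air. For a vector potential $\mathbf y$ of the induction $\mathbf B=\operatorname{curl}\mathbf y$, the state equation reads

$$\begin{cases}\sigma 1_D\,\partial_t\mathbf y+\operatorname{curl}\big(\nu(x,|\operatorname{curl}\mathbf y|)\operatorname{curl}\mathbf y\big)=\mathbf f&\text{in } Q:=\Omega\times(0,T),\\ \mathbf y\times\mathbf n=\mathbf 0&\text{on }\partial\Omega\times(0,T),\\ \mathbf y(0)=\mathbf z_0&\text{in } D.\end{cases}\tag{1.1}$$

The conductor $D\Subset\Omega\subset\mathbb R^3$ has constant conductivity $\sigma>0$ and a nonlinear reluctivity. The air $\Omega_a=\Omega\setminus\overline D$ does not conduct and has reluctivity $\nu_0$. The control $\mathbf f$ is a divergence-free current confined to a set $\omega\subset\Omega_a$. We ask whether the field can be switched off exactly, and how quickly.

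Nicaise and Tröltzsch [16] derived optimality conditions for (1.1) in the non-degenerate case $D=\Omega$, with a cost that tracks a final state. They did not determine which final states are attainable. In the magnetization processes behind their work, the coil lies outside the iron. Optimal control of linear eddy current models with an insulating region is treated in [15], [18], and the nonlinear model is analyzed in [4].

An external coil acts on the conductor through a scalar magnetic potential, whereas the field inside has two polarizations. Part of the field may therefore be out of reach. We call a nonzero solution of

$$-\Delta\mathbf b=\kappa\,\mathbf b,\quad \operatorname{div}\mathbf b=0\ \text{ in }D,\qquad \mathbf b=\mathbf 0\ \text{ on }\partial D\tag{1.2}$$

a *silent mode*, and we denote by $\kappa_*$ the least $\kappa$ for which one exists. Every body of revolution has silent modes. If $D$ is simply connected and the material is linear, no current in the air has any effect on them. Problem (1.2) is known from thermoelasticity [7]; for non-radiating sources of eddy currents, see [2].

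We show that the nonlinearity of the material removes this obstruction. Suppose that $D$ is smooth and that $\omega$ is adjacent to some patch of $\partial D$, however small. Suppose also that the material law is homogeneous, strongly monotone and Lipschitz, has bounded magnetization, and has a nonzero nonlinear term of order $p\geq2$ at the origin (Assumptions 2.1 and 2.2). We prove the following in Theorems 4.4 and 5.2.

- Every initial state can be driven exactly to zero in finite time. For small states, a short time and a small control suffice.
- If $D$ has no silent mode, every state can be driven to zero in any time $T>0$.
- If $D$ is simply connected and has a silent mode, the time needed for all states of norm at most $R$ is
$$\frac{\sigma}{\nu_0\kappa_*}\log R+O(1),\qquad R\to\infty.$$
The leading term does not depend on the $|\mathbf B|$-$|\mathbf H|$ curve.

The controls are distributed currents in $\omega$. Exact steering to nonzero targets, or by finitely many fixed windings, is not treated.

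We know of no earlier null controllability theorem for the nonlinear system (1.1). For scalar equations with gradient-dependent diffusion, local null controllability for small smooth data is proved in [9]. Approximate null controllability is studied in [5], together with exact results for equations with finite extinction time. In these papers the linearization at zero, when it is non-degenerate, is controllable. Díaz and Ramos [8] used linear behavior at infinity to obtain approximate controllability, and our Section 5 exploits the same feature. That a nonlinear term can restore controllability of a parabolic system is known from Coron, Guerrero and Rosier [6], where the nonlinearity acts inside the control region. In (1.1), the control region and the nonlinear material are disjoint.

Our main tool is the skin effect. A current pulse of duration $\varepsilon^2$ penetrates to depth $\varepsilon$, where the nonlinearity rectifies it. The first moment in depth of the resulting magnetization supplies the missing boundary control. Boundary layers with this scaling are used for the Navier–Stokes equations in [21]. We combine the pulses with an observability inequality for the transmission problem, proved in Section 3, and with a time iteration in the spirit of [11], [12].

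**2. Well-posedness of the degenerate quasilinear system.**

**Assumption 2.1** (Geometry). The domain $\Omega$ is bounded and simply connected, with connected Lipschitz boundary. The set $D\Subset\Omega$ is open and connected, its boundary $\Gamma$ is of class $C^\infty$, and $\Omega_a$ is connected. The open set $\omega\subset\Omega_a$ contains $B(x_0,r_0)\setminus\overline D$ for some ball $B(x_0,r_0)\Subset\Omega$ with $x_0\in\Gamma$.

**Assumption 2.2** (Material). We have $\nu(x,s)=\nu_0$ in $\Omega_a$ and $\nu(x,s)=\nu_D(s)$ in $D$. There are constants $0<\underline\nu\le\nu_0\le\overline\nu$, $\nu_1>0$, $a\ne0$, $p\ge2$ and $\alpha>0$ such that

$$\underline\nu\,(s-t)\le\nu_D(s)s-\nu_D(t)t\le\overline\nu\,(s-t)\quad\text{for }0\le t<s,\tag{2.1}$$
$$\sup_{s>0}|\nu_0-\nu_D(s)|\,s<\infty,\tag{2.2}$$
$$\nu_D(s)=\nu_1+a\,s^{p-1}+O(s^{p-1+\alpha})\quad\text{as }s\to0.\tag{2.3}$$

Both assumptions hold throughout. Condition (2.2) says that the magnetization is bounded. Condition (2.3) covers laws of Rayleigh type ($p=2$) and smooth laws with a cubic term ($p=3$). An example is $\nu_D(s)=\nu_0-(\nu_0-\nu_1)(1+s^2)^{-1/2}$ with $0<\nu_1<\nu_0$.

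We put $\mathcal F(x,\mathbf s)=\nu(x,|\mathbf s|)\mathbf s$ and $N(\mathbf s)=|\mathbf s|^{p-1}\mathbf s$, and we use $N$ also for scalars. By (2.1) and [20, Appendix], $\mathcal F(x,\cdot)$ is strongly monotone with constant $\underline\nu$ and Lipschitz with some constant $L$.

The inner product and norm of $\mathbf L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_E$ is the $L^2$ norm over $E$. The relation $X\lesssim Y$ means $X\le CY$ with a generic constant. For open $E\subset\Omega$, let

$$\begin{aligned}&\mathcal H_E=\{\mathbf v\in\mathbf L^2(\Omega):\operatorname{div}\mathbf v=0\text{ in }\Omega,\ \mathbf v=\mathbf 0\text{ a.e. outside }E\},\\ &\mathbf V=\mathbf H_0(\operatorname{curl},\Omega)\cap\mathcal H_\Omega,\qquad \mathbf U_T=H^1_0(0,T;\mathcal H_\omega),\qquad Q_D=D\times(0,T).\end{aligned}$$

The control space $\mathbf U_T$ has the norm $\|\partial_t\mathbf f\|_Q$. The space $\mathbf V$ has the norm of $\mathbf H(\operatorname{curl})$, which is equivalent to $\|\operatorname{curl}\cdot\|$ on $\mathbf V$. It is densely and compactly embedded in $\mathcal H_\Omega$; see [3], [16].

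Let $P$ be the orthogonal projection of $\mathbf L^2(\Omega)$ onto $\mathcal H_D$. Then $P\mathbf v=1_D(\mathbf v-\nabla\phi)$ for some $\phi\in H^1(D)$, so that $\operatorname{curl}P\mathbf v=\operatorname{curl}\mathbf v$ in $D$. If $\mathbf z_0\in\mathcal H_D$, equation (1.1) keeps $1_D\mathbf y$ in $\mathcal H_D$. We subtract a gradient to make $\mathbf y$ divergence free in $\Omega$, which turns (1.1) into

$$\sigma\partial_tP\mathbf y+\operatorname{curl}\mathcal F(\cdot,\operatorname{curl}\mathbf y)=\mathbf f,\qquad P\mathbf y(0)=\mathbf z_0.\tag{2.4}$$

**Definition 2.3.** Let $\mathbf z_0\in\mathcal H_D$ and $\mathbf f\in L^2(0,T;\mathcal H_\Omega)$. A *solution* is a field $\mathbf y\in L^2(0,T;\mathbf V)$ with $P\mathbf y\in C([0,T];\mathcal H_D)$ that satisfies (2.4) when tested with $\mathbf V$, or equivalently with $\mathbf H_0(\operatorname{curl},\Omega)$. We call $P\mathbf y(t)$ the *state*. We say that $\mathbf z_0$ is *driven to zero in time $T$* if $P\mathbf y(T)=\mathbf 0$ for some $\mathbf f\in\mathbf U_T$.

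Once the state is zero and the control is off, the field vanishes in all of $\Omega$.

We also need the linear problem

$$\sigma\partial_tP\mathbf y+\operatorname{curl}(\nu_*\operatorname{curl}\mathbf y+\mathbf g)=\mathbf f,\qquad P\mathbf y(0)=\mathbf z_0,\tag{2.5}$$

where $\mathbf g\in\mathbf L^2(Q)$ and $\nu_*$ is a positive constant in each of $D$ and $\Omega_a$. By compactness, there are $\mathbf w_j\in\mathbf V$ and $0<\lambda_j\to\infty$ with

$$\operatorname{curl}(\nu_*\operatorname{curl}\mathbf w_j)=\sigma\lambda_jP\mathbf w_j,$$

such that $(P\mathbf w_j)$ is an orthonormal basis of $\mathcal H_D$. With respect to $(\nu_*\operatorname{curl}\cdot,\operatorname{curl}\cdot)$, the $\mathbf w_j$ are orthogonal, and their orthogonal complement is $\mathbf V\cap\ker P$.

Thus (2.5) splits into scalar differential equations and a coercive static problem. It has a unique solution, which satisfies the energy identity and

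$$\sup_t\|P\mathbf y(t)\|+\|\mathbf y\|_{L^2(0,T;\mathbf V)}\lesssim\|\mathbf z_0\|+\|\mathbf f\|_Q+\|\mathbf g\|_Q.\tag{2.6}$$

The free solution with datum $\boldsymbol\zeta\in\mathcal H_D$ is $\mathbf w_\zeta(t)=\sum_je^{-\lambda_jt}(\boldsymbol\zeta,P\mathbf w_j)\mathbf w_j$. It is holomorphic for $\operatorname{Re}t>0$, and

$$\|\partial_t^j\mathbf w_\zeta(t)\|_{\mathbf V}\lesssim(\operatorname{Re}t)^{-j-1/2}\|\boldsymbol\zeta\|.\tag{2.7}$$

We write $\mathbf b_\zeta=\operatorname{curl}\mathbf w_\zeta$ and $S(t)\boldsymbol\zeta=P\mathbf w_\zeta(t)$. The operators $S(t)$ are self-adjoint contractions, and the solution of (2.5) obeys

$$\sigma(P\mathbf y(T),\boldsymbol\zeta)=\sigma(S(T)\mathbf z_0,\boldsymbol\zeta)+\int_0^T\big[(\mathbf f(t),\mathbf w_\zeta(T-t))-(\mathbf g(t),\mathbf b_\zeta(T-t))\big]dt.\tag{2.8}$$

**Lemma 2.4.** *Problem (2.4) has a unique solution $\mathbf y$. Let $\tilde{\mathbf y}$ solve (2.5) with the same $\mathbf z_0$ and $\mathbf f$, and put $\mathbf R=\mathcal F(\cdot,\operatorname{curl}\tilde{\mathbf y})-\nu_*\operatorname{curl}\tilde{\mathbf y}-\mathbf g$. Then, for some $c>0$,*

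$$\|P(\mathbf y-\tilde{\mathbf y})(t)\|^2\lesssim\int_0^te^{-c(t-s)}\|\mathbf R(s)\|^2ds.\tag{2.9}$$

*If $\mathbf f=\mathbf 0$, then $\|P\mathbf y(t)\|\le e^{-ct}\|\mathbf z_0\|$ and $\|\mathbf y\|_{L^2(0,T;\mathbf V)}\lesssim\|\mathbf z_0\|$. The constants do not depend on $T$.*

*Proof.* Fix a constant $\nu_*>L^2/(2\underline\nu)$. Map $\mathbf v\in L^2(0,T;\mathbf V)$ to the solution of (2.5) with $\mathbf g=\mathcal F(\cdot,\operatorname{curl}\mathbf v)-\nu_*\operatorname{curl}\mathbf v$. By the energy identity, this map is a contraction for $\|\operatorname{curl}\cdot\|_Q$, with factor $(1-2\underline\nu/\nu_*+L^2/\nu_*^2)^{1/2}$. This gives existence and uniqueness.

For $\mathbf v=\mathbf y-\tilde{\mathbf y}$, the energy identity and strong monotonicity yield

$$\sigma\frac d{dt}\|P\mathbf v\|^2+\underline\nu\|\operatorname{curl}\mathbf v\|^2\le\underline\nu^{-1}\|\mathbf R\|^2.$$

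Since $\|P\mathbf v\|\lesssim\|\operatorname{curl}\mathbf v\|$, we get (2.9). If $\mathbf f=\mathbf 0$, the same inequality holds with $\mathbf v=\mathbf y$ and $\mathbf R=\mathbf 0$. □

Fix a smooth open set $O$ with $D\cup B(x_0,r_0)\Subset O\Subset\Omega$. We denote by $\|\cdot\|_{l,E}$ the norm of $H^l(E\setminus\Gamma)$, so that jumps across $\Gamma$ are allowed.

**Lemma 2.5** (cf. [19]). *Let $l\ge0$, $\mathbf h\in\mathbf H(\operatorname{curl},\Omega)$, $\mathbf b\in\mathbf H(\operatorname{div},\Omega)$ and $\mathbf h=\nu_*\mathbf b+\mathbf g$. Then*

$$\|\mathbf b\|_{l+1,O}\lesssim\|\mathbf b\|+\|\operatorname{curl}\mathbf h\|_{l,\Omega}+\|\operatorname{div}\mathbf b\|_{l,\Omega}+\|\mathbf g\|_{l+1,\Omega}.$$

*Moreover, $\|P\mathbf v\|_{l+1,\Omega}\lesssim\|P\mathbf v\|+\|\operatorname{curl}\mathbf v\|_{l,D}$ for $\mathbf v\in\mathbf V$.*

*Proof.* By cut-off and induction on $l$, we may assume that the fields have compact support. Write $\mathbf h=\mathbf u+\nabla\phi$ with $\mathbf u=\operatorname{curl}(-\Delta)^{-1}\operatorname{curl}\mathbf h$. We use the regularity of scalar transmission problems [13, Thm. 4.20]: a piecewise $H^l$ source and a conormal jump in $H^{l+1/2}(\Gamma)$ give a locally piecewise $H^{l+2}$ solution. This shows first that $\mathbf u$ is piecewise $H^{l+1}$. It then applies to

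$$\operatorname{div}(\nu_*^{-1}\nabla\phi)=\operatorname{div}\mathbf b+\operatorname{div}(\nu_*^{-1}(\mathbf g-\mathbf u))$$

and gives the first estimate. The second is the div-curl estimate for fields with zero normal trace in a smooth domain [3, Cor. 2.15]. □

**Corollary 2.6.** *Let $T\le1$, $\mathbf z_0=P\mathbf y_0$ with $\mathbf y_0\in\mathbf V$, and $\mathbf f\in\mathbf U_T$. Let $\mathbf g\in\mathbf H^1(Q_D)$ be extended by zero, with $\mathbf g(0)=\mathbf 0$. Then the solution of (2.5) satisfies, uniformly in $T$,*

$$\|\operatorname{curl}\mathbf y\|_{L^{10/3}(Q_D)}\lesssim\|\mathbf y_0\|_{\mathbf V}+\|\mathbf f\|_{\mathbf U_T}+\|\mathbf g\|_{H^1(Q_D)}.$$

*Proof.* The solution is the sum of $\mathbf w_{z_0}$ and the time primitive of the solution with data $(\mathbf 0,\partial_t\mathbf f,\partial_t\mathbf g)$. Also $\sum_j\lambda_j(\mathbf z_0,P\mathbf w_j)^2\lesssim\|\mathbf y_0\|_{\mathbf V}^2$. Hence the right-hand side controls $\sup_t\|\operatorname{curl}\mathbf y\|$ and $\|\partial_tP\mathbf y\|_Q$. By Lemma 2.5, it also controls $\operatorname{curl}\mathbf y$ in $L^2(0,T;H^1(D))$. Now use $\|v\|_{L^{10/3}}^{10/3}\lesssim\|v\|_{L^2}^{4/3}\|v\|_{H^1}^2$ in $D$. □

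**3. An observability inequality for the linearized system.** In Sections 3 and 4, we take $\nu_*=\nu_1$ in $D$ and $\nu_*=\nu_0$ in $\Omega_a$, and we assume $0<T\le1$. Constants do not depend on $T$. With $\sigma_1=\sigma/\nu_1$, the field $\mathbf b=\mathbf b_\zeta$ satisfies

$$\operatorname{curl}(\nu_*\mathbf b)=-\sigma\partial_tP\mathbf w_\zeta,\qquad\sigma_1\partial_t\mathbf b=\Delta\mathbf b\ \text{ in }D,\qquad\Delta\mathbf b=\mathbf 0\ \text{ in }\Omega_a.\tag{3.1}$$

From (2.7) and repeated use of Lemma 2.5, we obtain for all $j,l$

$$\|\partial_t^j\mathbf b(t)\|_{l,O}\lesssim(\operatorname{Re}t)^{-C}\|\boldsymbol\zeta\|,\qquad0<\operatorname{Re}t\le2,\quad C=C(j,l).\tag{3.2}$$

Let $d(x)=\operatorname{dist}(x,\Gamma)$, and let $\bar x$ be the point of $\Gamma$ nearest to $x$. Choose $\delta_0\le r_0/2$ so small that $\{d\le\delta_0\}\subset O$ and that $d$ and $\bar x$ are smooth on each side of $\Gamma$ in this collar. We also require $(2c_0+1)\delta_0\le1$, where $c_0$ bounds $|\nabla^2d|$ there. On $\Gamma$, the symbol $\partial_d$ denotes the normal derivative into $D$.

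Put $\Gamma_0=\Gamma\cap B(x_0,r_0/2)$, $\Gamma_1=\Gamma\cap B(x_0,r_0/4)$ and $\mathcal Q=\{q\in C_0^\infty(\Gamma_0):\|q\|_{C^6}\le1\}$. For $t\in[0,T/2]$ and $q\in\mathcal Q$, define $\mathbf m_{t,q}\in\mathcal H_D$ by

$$(\mathbf m_{t,q},\boldsymbol\zeta)=\int_\Gamma N(\nabla_\Gamma q)\cdot\partial_d\mathbf b_\zeta(T-t)\,dS.$$

By (3.2), $\|\mathbf m_{t,q}\|\lesssim T^{-C}$. We observe the two seminorms

$$[\boldsymbol\zeta]_1=\sup_{\|\mathbf f\|_{\mathbf U_T}\le1}\int_0^T(\mathbf f(t),\mathbf w_\zeta(T-t))\,dt,\qquad[\boldsymbol\zeta]_2=\sup_{t,q}\,(\mathbf m_{t,q},\boldsymbol\zeta).$$

The first is dual to the linear action of the coil. Section 4 shows that the second is dual to its nonlinear action.

3.1. **Estimates away from the interface.**

**Lemma 3.1.** *Let $0<\varrho\le1$. For $t\in[T/8,T]$,*

$$|\mathbf b(x,t)|\lesssim T^{-C}\big(\varrho\|\boldsymbol\zeta\|+\varrho^{-4}[\boldsymbol\zeta]_1\big)\tag{3.3}$$

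*holds in $B(x_0,r_0/2)\setminus\overline D$ and for both traces on $\Gamma_0$. For $t\in[T/2,T]$ and $x\in\Gamma_1$,*

$$|\mathbf n\times\partial_d\mathbf b(x,t)|\lesssim T^{-C}\varrho\|\boldsymbol\zeta\|+\varrho^{-5p-2}[\boldsymbol\zeta]_2.\tag{3.4}$$

*Proof.* Take a smooth bump $\psi\ge0$ of integral one, supported in $\omega\times(T/16,T)$ within distance $\varrho$ of $(x,t)$, with width $c\varrho$ in space and $c\varrho T$ in time. For a unit vector $\mathbf e$, the control $\mathbf f(s)=\operatorname{curl}(\psi(\cdot,T-s)\mathbf e)$ has norm $\lesssim\varrho^{-4}T^{-3/2}$. Therefore

$$\Big|\iint\psi\,\mathbf e\cdot\mathbf b\Big|\lesssim\varrho^{-4}T^{-3/2}[\boldsymbol\zeta]_1.$$

Together with (3.2), this proves (3.3) on the air side. The other trace is comparable, because $\mathbf b\cdot\mathbf n$ and $\nu_*\mathbf b\times\mathbf n$ do not jump.

For (3.4), choose $g\in C_0^\infty(\mathbb R)$ that rises steeply and descends slowly, so that $\int N(g')\ne0$. Let $\psi\ge0$ now be a bump on $\mathbb R$. For large $\ell$, the function $q_0=g(x_1)\psi(x_2/\ell)$ has $\int_{\mathbb R^2}N(\nabla q_0)\ne\mathbf 0$. After rotating and rescaling $q_0$, this integral equals $(1,0)$.

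Let $\mathbf e_1,\mathbf e_2$ be an orthonormal basis of the tangent plane at $x$. For $x'\in\Gamma$ near $x$, set

$$q(x')=\varrho\,q_0\big((x'-x)\cdot\mathbf e_1/\varrho,\,(x'-x)\cdot\mathbf e_2/\varrho\big),$$

and extend $q$ by zero. For small $\varrho$, we have $q\in C_0^\infty(\Gamma_0)$, $\|q\|_{C^6}\lesssim\varrho^{-5}$, and

$$\int_\Gamma N(\nabla_\Gamma q)\cdot\partial_d\mathbf b(t)\,dS=\varrho^2\,\mathbf e_1\cdot\partial_d\mathbf b(x,t)+O(\varrho^3T^{-C}\|\boldsymbol\zeta\|).$$

The left-hand side is $O(\varrho^{-5p}[\boldsymbol\zeta]_2)$, and $\mathbf e_1$ is arbitrary. If $\varrho$ is not small, (3.4) follows from (3.2). □

**Lemma 3.2.** *For every compact $K\subset\Omega\setminus\Gamma$, there are $C>0$ and $\theta\in(0,1)$ with the following property. If $\|\boldsymbol\zeta\|=1$ and $\mathcal E=[\boldsymbol\zeta]_1+[\boldsymbol\zeta]_2$, then*

$$\sup_{K\times[T/2,T]}(|\mathbf b|+|\nabla\mathbf b|)\le e^{C/T}\mathcal E^\theta.$$

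*Proof.* By (2.7), (3.2) and interior estimates, we may assume $\mathcal E\le1$. The exponent $\theta$ may decrease from line to line. In $K\cap\Omega_a$, the claim follows by optimizing $\varrho$ in (3.3) and applying the three-spheres inequality for harmonic functions along chains of balls.

Consider now the traces from $D$. Optimizing $\varrho$ in Lemma 3.1 bounds $\mathbf b$ on $\Gamma_0$ and $\mathbf n\times\partial_d\mathbf b$ on $\Gamma_1$. Interpolation with (3.2) bounds the tangential derivatives of $\mathbf b$, and $\operatorname{div}\mathbf b=0$ then bounds $\mathbf n\cdot\partial_d\mathbf b$. Hence

$$\sup_{\Gamma_1}(|\mathbf b(t)|+|\nabla\mathbf b(t)|)\lesssim T^{-C}\mathcal E^\theta\quad\text{for }t\in[T/2,T].$$

These traces are holomorphic and $O(T^{-C})$ in the disc $|t-3T/4|<2T/3$. By the two-constants theorem in this disc slit along $[T/2,T]$, the last bound extends to $|t-3T/4|\le T/2$. The new exponent is independent of $T$ by scaling. Cauchy's inequalities give

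$$\sup_{\Gamma_1}(|\partial_t^l\mathbf b(t)|+|\nabla\partial_t^l\mathbf b(t)|)\lesssim l!\,(4/T)^l\,T^{-C}\mathcal E^\theta,\qquad t\in[T/2,T],\tag{3.5}$$

uniformly in $l$. Fix such a $t$. Following [11], add a variable and set

$$\mathbf W(s,x)=\sum_{l\ge0}\frac{(-\sigma_1s^2)^l}{(2l)!}\partial_t^l\mathbf b(x,t)=\sum_je^{-\lambda_jt}\cosh\big(s\sqrt{\sigma_1\lambda_j}\big)(\boldsymbol\zeta,P\mathbf w_j)\operatorname{curl}\mathbf w_j(x).$$

By (3.1), $\mathbf W$ is harmonic in $(-1,1)\times D$. By orthogonality in the second series, its $L^2$ norm there is at most $e^{C/T}$. By (3.5) and the first series, $|\mathbf W|+|\nabla_{s,x}\mathbf W|\le e^{C/T}\mathcal E^\theta$ on $(-1,1)\times\Gamma_1$.

We now use the Hölder stability of the Cauchy problem [1, Thm. 1.7]. Suppose that a harmonic function in a connected domain has $L^2$ norm at most $M$, and Cauchy data of $H^{1/2}\times H^{-1/2}$ norm at most $\eta\le M$ on an open Lipschitz part of the boundary. Then it is $O(\eta^{\theta'}M^{1-\theta'})$ on each compact subset, for some $\theta'\in(0,1)$, and so is its gradient. Since $\mathbf W(0,\cdot)=\mathbf b(t)$, the lemma follows. □

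3.2. **Estimates up to the interface.** We apply a Carleman estimate only to functions that vanish near $\Gamma$. An energy estimate fills the remaining thin layer, so that no interface terms occur. Let

$$K=\{x\in D:d\ge\delta_0/2\}\cup\{x\in\Omega_a:\delta_0/2\le d\le\delta_0\}.$$

**Lemma 3.3.** *There are $C$ and $\tau_0$ such that, if $\tau\ge\tau_0$ and $\tau^{5/4}T\ge12$, then*

$$\|S(T)\boldsymbol\zeta\|\le e^{C\tau}Z,\qquad Z:=\sup_{K\times[T/2,T]}(|\mathbf b|+|\nabla\mathbf b|)+e^{-\tau^{5/4}T/4}\|\boldsymbol\zeta\|.$$

*Proof.* In this proof, $\|\cdot\|_E$ is the norm of $L^2(E\times(T/2,T))$. Put

$$\Lambda=\tau^{5/4},\qquad\delta=\tau^{-3/4},\qquad\vartheta(t)=e^{-\Lambda|t-3T/4|}-e^{-\Lambda T/4},\qquad\mathbf u=\vartheta\,\mathbf b.$$

The function $\vartheta$ vanishes at $T/2$ and $T$, and $|\vartheta'|=\Lambda(\vartheta+e^{-\Lambda T/4})$. Let $\mathbf h=\nu_*\mathbf b$ and $O_0=D\cup\{d<\delta_0/2\}$, and define

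$$I=\|\mathbf u\|_{\{d<4\delta\}},\qquad I'=\|\mathbf u\|_{O_0\cap\{d>4\delta\}}.$$

Take a fixed $\chi\in C_0^\infty(O_0)$ with $\chi=1$ on $D$. Since $\operatorname{curl}\mathbf h$ vanishes in the air, $(\mathbf h,\mathbf b)=(\mathbf h,\operatorname{curl}(\chi\mathbf w_\zeta))$. As $\|\mathbf w_\zeta\|_{\mathbf V}\lesssim\|\mathbf b\|$, this gives

$$\|\mathbf u\|_\Omega\lesssim I+I'.\tag{3.6}$$

*Step 1: the thin layer.* Let $0\le\psi\le1$ equal one in $\Omega_a\cup\{d\le4\delta\}$ and zero in $D\cap\{d\ge5\delta\}$, with $|\nabla\psi|\lesssim\delta^{-1}$. Then $\operatorname{curl}(\psi^2\mathbf h)\in\mathcal H_D$. By (3.1),

$$\sigma(\partial_t\mathbf b,\psi^2\mathbf h)=-(\operatorname{curl}\mathbf h,\operatorname{curl}(\psi^2\mathbf h))=\|\nabla\psi\times\mathbf h\|^2-\|\operatorname{curl}(\psi\mathbf h)\|^2.$$

Multiply by $\vartheta^2$ and integrate by parts in time. Using (3.6) and $\Lambda^{1/2}\le\delta^{-1}$, we find

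$$\|\operatorname{curl}(\nu_*\psi\mathbf u)\|_\Omega\lesssim\delta^{-1}I'+\Lambda^{1/2}(I+Z).$$

Since $\operatorname{div}(\psi\mathbf u)=\nabla\psi\cdot\mathbf u$, Lemma 2.5 gives the same bound for $G:=\|\nabla(\psi\mathbf u)\|_{O\setminus\Gamma}$. Integration along the normals, on each side of $\Gamma$, gives $I\lesssim I'+\delta G$. Because $\delta\Lambda^{1/2}=\tau^{-1/8}$, we conclude for large $\tau$ that

$$I+\delta G\lesssim I'+Z.\tag{3.7}$$

*Step 2: a Carleman estimate.* Let $\varphi=d+(2c_0+1)d^2/2$. In $\{0<d<\delta_0\}$ we have

$$d\le\varphi\le\tfrac32d,\quad|\nabla\varphi|\ge1,\quad\nabla^2\varphi\ge-2c_0,\quad\nabla^2\varphi(\nabla\varphi,\nabla\varphi)=(2c_0+1)|\nabla\varphi|^2.$$

Let $u$ be compactly supported in this set and vanish at both ends of the time interval. Put $v=e^{\tau\varphi}u$, and write $e^{\tau\varphi}(\sigma_11_D\partial_t-\Delta)u=L_sv+L_av$ with

$$L_s=-\Delta-\tau^2|\nabla\varphi|^2,\qquad L_a=\sigma_11_D\partial_t+2\tau\nabla\varphi\cdot\nabla+\tau\Delta\varphi.$$

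The usual integration by parts (see [10]) gives

$$2\iint L_sv\,L_av=\iint4\tau\nabla^2\varphi(\nabla v,\nabla v)+4\tau^3\nabla^2\varphi(\nabla\varphi,\nabla\varphi)v^2-\tau(\Delta^2\varphi)v^2.$$

Insert $\iint|\nabla v|^2=\iint(vL_sv+\tau^2|\nabla\varphi|^2v^2)$. It follows that

$$\iint|L_sv+L_av|^2\ge\iint|L_sv|^2-8c_0\tau\,vL_sv+(4\tau^3-C\tau)v^2.$$

For large $\tau$, therefore,

$$\tau^{3/2}\|e^{\tau\varphi}u\|_\Omega\lesssim\|e^{\tau\varphi}(\sigma_11_D\partial_t-\Delta)u\|_\Omega.\tag{3.8}$$

*Step 3: absorption.* Let $\chi_\delta(d)$ equal one for $2\delta\le d\le\delta_0/2$ and vanish for $d\le\delta$ and $d\ge3\delta_0/4$. We choose it with $j$-th derivatives $O(\delta^{-j})$. Put $X=\|e^{\tau\varphi}\chi_\delta\mathbf u\|_\Omega$. Then

$$I'\lesssim e^{-4\tau\delta}X+Z.$$

Apply (3.8) to the components of $\chi_\delta\mathbf u$. The weight is at most $e^{3\tau\delta}$ for $d\le2\delta$. By (3.1) and (3.7),

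$$\tau^{3/2}X\lesssim\Lambda X+\delta^{-2}e^{3\tau\delta}(I+\delta G)+e^{C\tau}Z\lesssim\big(\tau^{5/4}+\tau^{3/2}e^{-\tau^{1/4}}\big)X+e^{C\tau}Z.$$

Hence $X\lesssim e^{C\tau}Z$ for large $\tau$. Now (3.6) and (3.7) yield $\|\mathbf u\|_\Omega\lesssim e^{C\tau}Z$. Finally, $\vartheta\ge1/4$ for $|t-3T/4|\le1/\Lambda$, and $\|S(T)\boldsymbol\zeta\|\le\|S(t)\boldsymbol\zeta\|\lesssim\|\mathbf b(t)\|$ for these $t$. □

**Theorem 3.4.** *There are $C_0,C_1>0$ such that, for all large $\tau$, for $T=C_0\tau^{-1/4}$, and for all $\boldsymbol\zeta\in\mathcal H_D$,*

$$\|S(T)\boldsymbol\zeta\|\le e^{C_1\tau}\big([\boldsymbol\zeta]_1+[\boldsymbol\zeta]_2\big)+e^{-\tau}\|\boldsymbol\zeta\|.\tag{3.9}$$

*Proof.* Let $\|\boldsymbol\zeta\|=1$ and $C_0=4(C+2)$, with $C$ from Lemma 3.3. Lemmas 3.2 and 3.3 give $\|S(T)\boldsymbol\zeta\|\le e^{C'\tau}\mathcal E^\theta+e^{-2\tau}$. For suitable $C_1$, the first term equals $(e^{C_1\tau}\mathcal E)^\theta(e^{-2\tau})^{1-\theta}$, which is at most $e^{C_1\tau}\mathcal E+e^{-2\tau}$. □

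**4. Local null controllability.**

4.1. **Pulses in the skin layer.** We need a one-dimensional profile whose linear effect decays rapidly and whose nonlinear effect does not vanish.

**Lemma 4.1.** *For each integer $k\ge5$, there is a smooth function $\gamma_0(\xi,s)$ on $[0,\infty)\times\mathbb R$, vanishing for $s\le1$, such that*

$$\sigma_1\partial_s\gamma_0=\partial_\xi^2\gamma_0,\qquad|\partial_\xi^i\partial_s^j\gamma_0|\lesssim(1+|s|+\xi^2)^{-j-(i+1)/2}\quad\text{for all }i,j\ge0.\tag{4.1}$$

*Moreover, with $\gamma=\partial_s^k\gamma_0$ and $\beta=\partial_\xi\gamma$,*

$$\mu:=\int_{\mathbb R}\int_0^\infty\xi\,N(\beta)\,d\xi\,ds\ne0.$$

*Proof.* Let $G_0=(\pi\sigma_1s)^{-1/2}e^{-\sigma_1\xi^2/(4s)}1_{s>0}$ and $G_1=-\partial_\xi G_0$. The function $G_1\ge0$ is the Poisson kernel of the heat equation on the half-line, and $\int G_1(\xi,s)\,ds=1$ for $\xi>0$.

For $\rho\in C_0^\infty(\mathbb R)$, put $\gamma_0=-G_0*\rho$, the convolution being in $s$. This solution is smooth up to $\xi=0$, and the parabolic homogeneity of $G_0$ gives (4.1). Also $\beta=G_1*\rho^{(k)}$.

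Suppose that $\mu=0$ for every $\rho$. Differentiate this identity at some $\rho\ne0$ in the direction $\tilde\rho$. We obtain $\int\Phi\,\tilde\rho^{(k)}ds=0$ for all $\tilde\rho\in C_0^\infty(\mathbb R)$, where

$$\Phi(s)=\iint\xi\,|\beta(\xi,s')|^{p-1}G_1(\xi,s'-s)\,d\xi\,ds'\ge0.$$

By (4.1), $\int\Phi=\iint\xi|\beta|^{p-1}$ is finite and positive. But $\Phi^{(k)}=0$, so $\Phi$ is a polynomial, which is a contradiction. Thus $\mu\ne0$ for some $\rho$, and we translate its support into $(1,\infty)$. □

**Lemma 4.2.** *For each $k\ge5$, there is $C_k$ with the following property. Let $t_1,\dots,t_n\in[0,T/2]$, $q_1,\dots,q_n\in\mathcal Q$, $0<\varepsilon\le T/(8n)$ and $\Theta=(2n/T)^{C_k}$. Then there is $\mathbf f_1\in\mathbf U_T$ such that the solution $\mathbf y_1$ of (2.5) with control $\mathbf f_1$ and $\mathbf z_0=\mathbf g=\mathbf 0$, and its curl $\mathbf b_1$, satisfy*

$$\|\mathbf b_1\|_{L^\infty(Q_D)}\le\Theta,\qquad\|\mathbf f_1\|_{\mathbf U_T}+\|\mathbf b_1\|_{H^1(Q_D)}\le\Theta\varepsilon^{-2},\qquad\|P\mathbf y_1(T)\|\le\Theta\varepsilon^{2k}.\tag{4.2}$$

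*Moreover, for all $\boldsymbol\zeta\in\mathcal H_D$,*

$$\Big|\int_{Q_D}N(\mathbf b_1(t))\cdot\mathbf b_\zeta(T-t)\,dx\,dt-\mu\varepsilon^4\sum_{i=1}^n(\mathbf m_{t_i,q_i},\boldsymbol\zeta)\Big|\le\Theta\big(\varepsilon^5\|\boldsymbol\zeta\|+\varepsilon^{-20}[\boldsymbol\zeta]_1\big).\tag{4.3}$$

*Proof.* In this proof, $\lesssim$ and $O(\cdot)$ may hide powers of $2n/T$ that depend on $k$. Order the $t_i$ increasingly, and put

$$s_i=\frac{t-t_i-i\varepsilon}{\varepsilon^2},\qquad\xi=\frac d\varepsilon,\qquad\beta_i=\beta(\xi,s_i),\qquad\gamma_i=\gamma(\xi,s_i)\qquad(1\le i\le n).$$

The starting times $t_i+i\varepsilon$ lie in $(0,5T/8]$ and are at least $\varepsilon$ apart. Fix a cut-off $\chi_0(d)$ that equals one for $d\le\delta_0/2$ and is supported in $d<\delta_0$. Extend $q_i$ into $D$ as $\chi_0(d)q_i(\bar x)$.

*Step 1: an approximate solution.* In $D$, set

$$\mathbf b^0=\sum_i\beta_i\nabla q_i,\qquad\mathbf h^a=\nu_1\mathbf b^0,\qquad\mathbf y^a=-\varepsilon\sum_i\gamma_i\,\nabla d\times\nabla q_i.$$

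The field $\mathbf y^a$ is divergence free and tangent to $\Gamma$. Since $\sigma_1\partial_s\gamma=\partial_\xi\beta$, we have $\sigma\partial_t\mathbf y^a+\operatorname{curl}\mathbf h^a=\mathbf 0$ in $D$. The defect in the material law is

$$\mathbf g^a:=\mathbf h^a-\nu_1\operatorname{curl}\mathbf y^a=\nu_1\sum_i\big[\beta_i(\nabla d\cdot\nabla q_i)\nabla d+\varepsilon\gamma_i\operatorname{curl}(\nabla d\times\nabla q_i)\big].$$

We extend it by zero. The product $\nabla d\cdot\nabla q_i$ vanishes for $d\le\delta_0/2$. Hence $\mathbf g^a$ is a sum of the profiles $\varepsilon\xi\beta_i$ and $\varepsilon\gamma_i$ times fields that are bounded in $C^2$. By (4.1), for $j,l\le2$,

$$\|\partial_t^j\mathbf g^a\|_Q\lesssim\varepsilon^{5/2-2j},\qquad\sup_t\|\mathbf g^a(t)\|_{l,\Omega}\lesssim\varepsilon^{3/2-l}.\tag{4.4}$$

In the air, choose smooth fields $\mathbf Y_i,\mathbf Y_i'$ with the following tangential parts on $\Gamma$:

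- $\mathbf Y_i$ has tangential part $\mathbf 0$, and $\nu_0\operatorname{curl}\mathbf Y_i$ has tangential part $\nu_1\nabla_\Gamma q_i$;
- $\mathbf Y_i'$ has as tangential part the trace from $D$ of $-\nabla d\times\nabla q_i$, and $\operatorname{curl}\mathbf Y_i'$ has tangential part $\mathbf 0$.

They can be taken in the form $\chi_0(d)(\mathbf v_0(\bar x)+d\,\mathbf v_1(\bar x))$, because $\operatorname{curl}(d\,\mathbf v_1)=\nabla d\times\mathbf v_1$ on $\Gamma$. They are then supported in $B(x_0,r_0)$ and bounded in $C^4$.

The currents $\mathbf j_i=\nu_01_{\Omega_a}\operatorname{curl}\operatorname{curl}\mathbf Y_i$ and $\mathbf j_i'=\nu_01_{\Omega_a}\operatorname{curl}\operatorname{curl}\mathbf Y_i'$ belong to $\mathcal H_\omega$. Indeed, they are curls of fields in $\mathbf H(\operatorname{curl},\Omega)$ that equal $\nu_1\nabla q_i$ and $\mathbf 0$, respectively, in $D$. Define

$$\mathbf y^a=\sum_i\big[\beta(0,s_i)\mathbf Y_i+\varepsilon\gamma(0,s_i)\mathbf Y_i'\big],\qquad\mathbf h^a=\nu_0\operatorname{curl}\mathbf y^a\qquad\text{in }\Omega_a.$$

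Then $\mathbf y^a\in\mathbf H_0(\operatorname{curl},\Omega)$, $\mathbf h^a\in\mathbf H(\operatorname{curl},\Omega)$, $P\mathbf y^a=1_D\mathbf y^a$, and

$$\sigma\partial_tP\mathbf y^a+\operatorname{curl}\mathbf h^a=\varepsilon^{2k}\partial_t^k\mathbf f^\flat,\qquad\mathbf f^\flat:=\sum_i\big[\partial_\xi\gamma_0(0,s_i)\mathbf j_i+\varepsilon\gamma_0(0,s_i)\mathbf j_i'\big].$$

Subtracting the gradient of an $H_0^1(\Omega)$ function puts $\mathbf y^a$ in $\mathbf V$ without changing $P\mathbf y^a$ or $\operatorname{curl}\mathbf y^a$.

*Step 2: the exact solution.* Let $\chi(t)$ be a fixed smooth function of $t/T$ that equals one for $t\le2T/3$ and zero for $t\ge3T/4$. Put $\mathbf f_1=\varepsilon^{2k}\partial_t^k(\chi\mathbf f^\flat)$. This control is smooth and compactly supported in time, and $\|\mathbf f_1\|_{\mathbf U_T}\lesssim\varepsilon^{-2}$.

We have $\mathbf y_1=\varepsilon^{2k}\partial_t^k\mathbf y^\flat$, where $\mathbf y^\flat$ is the solution with control $\chi\mathbf f^\flat$. The latter evolves freely after $3T/4$. By (2.6) and (2.7),

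$$\|\mathbf y_1(t)\|_{\mathbf V}\lesssim\varepsilon^{2k}\quad\text{for }t\ge7T/8.\tag{4.5}$$

The difference $\mathbf v=\mathbf y_1-\mathbf y^a$ is smooth in time, vanishes near $t=0$, and solves

$$\sigma\partial_tP\mathbf v+\operatorname{curl}(\nu_*\operatorname{curl}\mathbf v-\mathbf g^a)=\varepsilon^{2k}\partial_t^k\big((\chi-1)\mathbf f^\flat\big).$$

For $t\ge2T/3$, we have $s_i\ge T/(24\varepsilon^2)$. By (4.1), the right-hand side and its first two time derivatives are therefore $O(\varepsilon^{2k})$ in $\|\cdot\|_{1,\Omega}$. Estimates (2.6) and (4.4) give

$$\sup_t\|\partial_t^jP\mathbf v\|+\|\partial_t^j\operatorname{curl}\mathbf v\|_Q\lesssim\varepsilon^{5/2-2j},\qquad j=0,1,2.$$

In particular,

$$\sup_t\|\partial_t\operatorname{curl}\mathbf v\|^2\le2\|\partial_t\operatorname{curl}\mathbf v\|_Q\|\partial_t^2\operatorname{curl}\mathbf v\|_Q\lesssim\varepsilon^{-1},$$

and likewise $\sup_t\|\operatorname{curl}\mathbf v\|\lesssim\varepsilon^{3/2}$. The second part of Lemma 2.5 gives $\|\partial_tP\mathbf v\|_{1,\Omega}\lesssim\varepsilon^{-1/2}$. Its first part, with $l=0,1$, then gives

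$$\|\operatorname{curl}\mathbf v\|_{1,D}\lesssim\varepsilon^{1/2},\qquad\|\operatorname{curl}\mathbf v\|_{2,D}\lesssim\varepsilon^{-1/2},$$

uniformly in $t$.

In $D$, put $\mathbf r=\mathbf b_1-\mathbf b^0=\operatorname{curl}\mathbf v-\mathbf g^a/\nu_1$. By (4.4) and Agmon's inequality $\|r\|_{L^\infty}^2\lesssim\|r\|_{H^1}\|r\|_{H^2}$,

$$\|\mathbf r\|_{Q_D}\lesssim\varepsilon^{5/2},\qquad\|\mathbf r\|_{H^1(Q_D)}+\|\mathbf r\|_{L^\infty(Q_D)}\lesssim1.\tag{4.6}$$

Together with (4.5) and the formula for $\mathbf b^0$, this proves (4.2).

*Step 3: the nonlinear term.* Let $\|\boldsymbol\zeta\|=1$. By (4.5) and (2.6), the times $t\ge7T/8$ contribute $O(\varepsilon^{2k})$ to the integral in (4.3). We restrict all further integrals to $t\le7T/8$, where (3.2) bounds the derivatives of $\mathbf b_\zeta(T-t)$. By (3.3) with $\varrho=\varepsilon^5$, the trace from $D$ satisfies

$$M:=\sup_{\Gamma_0\times[T/8,T]}|\mathbf b_\zeta|\lesssim\varepsilon^5+\varepsilon^{-20}[\boldsymbol\zeta]_1.$$

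Since $p\ge2$ and the fields are bounded, $|N(\mathbf b_1)-N(\mathbf b^0)|\lesssim|\mathbf b^0||\mathbf r|+|\mathbf r|^2$. On the support of $\mathbf b^0$, we have $|\mathbf b_\zeta|\lesssim M+d$. Moreover, $\|d\,\mathbf b^0\|_{Q_D}\lesssim\varepsilon^{5/2}$. By (4.6), replacing $\mathbf b_1$ by $\mathbf b^0$ changes the integral by $O(M+\varepsilon^5)$.

At each time, at most one $s_i$ lies in $(0,1/\varepsilon)$, and the other $\beta_i$ are $O(\varepsilon^k)$. Thus

$$N(\mathbf b^0)=\sum_iN(\beta_i)N(\nabla q_i)+O(\varepsilon^k).$$

In the $i$-th term, insert

$$\mathbf b_\zeta(x,T-t)=\mathbf b_\zeta(\bar x,T-t)+d\,\partial_d\mathbf b_\zeta(\bar x,T-t_i)+O(d^2+d|t-t_i|).$$

The first summand contributes $O(M)$. For the others, use

$$N(\nabla q_i)=N(\nabla_\Gamma q_i(\bar x))+O(d),\qquad|t-t_i|\le n\varepsilon+\varepsilon^2|s_i|,\qquad dx\,dt=\varepsilon^3(1+O(d))\,d\xi\,ds_i\,dS.$$

By (4.1), extending the integration to all $\xi>0$ and $s_i\in\mathbb R$ costs $O(\varepsilon^5)$. The $i$-th term therefore equals $\mu\varepsilon^4(\mathbf m_{t_i,q_i},\boldsymbol\zeta)+O(M+\varepsilon^5)$. This proves (4.3). □

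4.2. **The time iteration.** We use two facts about Hilbert spaces.

The first is the separation theorem. If $(\mathbf u,\boldsymbol\zeta)$ is bounded, for all $\boldsymbol\zeta$, by the sum of the support functions of finitely many convex weakly compact sets, then $\mathbf u$ lies in the sum of these sets.

The second is Maurey's lemma [17]. If a set is bounded in norm by $M$, each point of its closed convex hull lies within $2M/\sqrt n$ of an average of $n$ of its points. To see this, sample the points independently according to the convex weights and compute the variance.

**Lemma 4.3.** *There are $c\in(0,1)$ and $C>0$ such that the following holds for all small $\eta>0$. If $\mathbf z_0=P\mathbf y_0$ with $\|\mathbf y_0\|_{\mathbf V}\le\eta$, then there are $T\le C|\log\eta|^{-1/4}$ and $\mathbf f\in\mathbf U_T$ for which the solution of (2.4) satisfies*

$$\|P\mathbf y(T)\|\le\eta^{1+c},\qquad\|\mathbf f\|_{\mathbf U_T}\le\eta^c.$$

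*Proof.* Put

$$\varepsilon=\eta^{c_1},\qquad\tau=c_2|\log\eta|,\qquad T=C_0\tau^{-1/4},\qquad n=\lceil e^{(2C_1+4)\tau}\rceil.$$

The constants are chosen in the following order. First, $c_1>0$ is fixed in terms of $p$ and $\alpha$ only, as specified after (4.9). Next, we take $k\ge5$ with $(2k-1)c_1\ge2$. Finally, we take $c_2>0$ so small that, for small $\eta$,

$$\varepsilon\le T/(8n),\qquad\Theta^p+e^{(C_1+1)\tau}\le\varepsilon^{-1/2}.$$

Implicit constants below do not depend on $\eta$.

Let $\mathcal L$ be the set of vectors $\sigma P\mathbf y(T)$, where $\mathbf y$ solves (2.5) with $\mathbf z_0=\mathbf g=\mathbf 0$ and $\|\mathbf f\|_{\mathbf U_T}\le1$. Let $\mathcal M$ be the closed convex hull of all $\mathbf m_{t,q}$. Both sets are convex, symmetric and weakly compact, with support functions $[\cdot]_1$ and $[\cdot]_2$.

Since $(S(T)\mathbf z_0,\boldsymbol\zeta)\le\eta\|S(T)\boldsymbol\zeta\|$, Theorem 3.4 and separation show that $S(T)\mathbf z_0$ lies within $\eta e^{-\tau}$ of $\eta e^{C_1\tau}(\mathcal L+\mathcal M)$. By Maurey's lemma, there are $t_i,q_i$ such that, for all $\boldsymbol\zeta$,

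$$\Big|\Big(S(T)\mathbf z_0-\frac{\eta e^{C_1\tau}}n\sum_{i=1}^n\mathbf m_{t_i,q_i},\ \boldsymbol\zeta\Big)\Big|\le\eta e^{C_1\tau}[\boldsymbol\zeta]_1+2\eta e^{-\tau}\|\boldsymbol\zeta\|.\tag{4.7}$$

Take $\mathbf f_1,\mathbf y_1,\mathbf b_1$ from Lemma 4.2. Since $a\mu\ne0$, we can define $A\in\mathbb R$ and $\mathbf g$ by

$$a\mu\varepsilon^4N(A)=\sigma\eta e^{C_1\tau}/n,\qquad\mathbf g=a1_DN(A\mathbf b_1).$$

Then $|A|^p\lesssim\eta\varepsilon^{-4}$, and (4.2) gives

$$\|A\mathbf b_1\|_{L^\infty(Q_D)}\lesssim\eta^{1/p}\varepsilon^{-3},\qquad\|A\mathbf f_1\|_{\mathbf U_T}\lesssim\eta^{1/p}\varepsilon^{-5},\qquad\|\mathbf g\|_{H^1(Q_D)}\lesssim\eta\varepsilon^{-7}.\tag{4.8}$$

Combining (4.3) and (4.7), we find

$$\Big|\sigma(S(T)\mathbf z_0,\boldsymbol\zeta)-\int_0^T(\mathbf g(t),\mathbf b_\zeta(T-t))\,dt\Big|\lesssim\eta\varepsilon^{-25}[\boldsymbol\zeta]_1+\eta e^{-\tau}\|\boldsymbol\zeta\|.$$

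By (2.8) and separation, there is $\mathbf f_2\in\mathbf U_T$ of norm $\lesssim\eta\varepsilon^{-25}$ such that the solution $\mathbf y_2$ of (2.5) with data $(\mathbf z_0,\mathbf f_2,\mathbf g)$ has $\|P\mathbf y_2(T)\|\lesssim\eta e^{-\tau}$. Corollary 2.6 yields

$$\|\operatorname{curl}\mathbf y_2\|_{L^{10/3}(Q_D)}\lesssim\eta\varepsilon^{-25}.$$

Set $\mathbf f=A\mathbf f_1+\mathbf f_2$ and $\tilde{\mathbf y}=A\mathbf y_1+\mathbf y_2$. Then $\tilde{\mathbf y}$ solves (2.5) with data $(\mathbf z_0,\mathbf f,\mathbf g)$. For $x\in D$, $|\mathbf u|\le1$ and all $\mathbf v\in\mathbb R^3$, we have

$$|\mathcal F(x,\mathbf u+\mathbf v)-\nu_1(\mathbf u+\mathbf v)-aN(\mathbf u)|\lesssim|\mathbf u|^{p+\alpha}+|\mathbf u||\mathbf v|+|\mathbf v|^{5/3}.$$

This follows from (2.3) and $p\ge2$ if $|\mathbf v|\le1$, and from the linear growth of $\mathcal F$ otherwise. We require $5c_1<1/p$, so that the inequality applies with $\mathbf u=A\mathbf b_1$ and $\mathbf v=\operatorname{curl}\mathbf y_2$. The residual of Lemma 2.4 vanishes in the air, and we get

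$$\|\mathbf R\|_Q\lesssim(\eta^{1/p}\varepsilon^{-3})^{p+\alpha}+\eta^{1+1/p}\varepsilon^{-28}+(\eta\varepsilon^{-25})^{5/3}.\tag{4.9}$$

None of these exponents depends on $k$. We take $c_1$ so small that all three terms are powers of $\eta$ with exponent greater than one. By (2.9) and (4.2),

$$\|P\mathbf y(T)\|\lesssim\|\mathbf R\|_Q+\varepsilon^{2k-1}+\eta^{1+c_2}.$$

This proves the first bound for some $c>0$. The second follows from (4.8) and the estimate of $\mathbf f_2$. □

**Theorem 4.4** (Local null controllability). *Under Assumptions 2.1 and 2.2, there are $\eta_0\in(0,1)$ and $c,C>0$ with the following property. If $0<\eta\le\eta_0$, every $\mathbf z_0\in\mathcal H_D$ with $\|\mathbf z_0\|\le\eta$ can be driven to zero in a time $T\le C|\log\eta|^{-1/4}$, by a control with $\|\mathbf f\|_{\mathbf U_T}\le C\eta^c$.*

*Proof.* Take $c$ from Lemma 4.3 and put $\eta^{(j)}=\eta^{(1+c/2)^j}$ for $j\ge0$. Suppose that the current state has norm at most $\eta^{(j)}$. Switch the control off. By Lemma 2.4, within a time $|\log\eta^{(j)}|^{-1}$ there is an instant at which the state is $P\mathbf y_0$ with

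$$\|\mathbf y_0\|_{\mathbf V}\le C|\log\eta^{(j)}|^{1/2}\eta^{(j)}\le(\eta^{(j)})^{(1+c/2)/(1+c)},$$

provided that $\eta_0$ is small. Starting at this instant, Lemma 4.3 brings the norm of the state below $\eta^{(j+1)}$.

This stage lasts at most $C|\log\eta^{(j)}|^{-1/4}$ and uses a control of norm at most $(\eta^{(j)})^{c/2}$. The durations are bounded by a geometric sequence, so their sum satisfies $T\lesssim|\log\eta|^{-1/4}$. Each control vanishes at the ends of its interval. The concatenation thus belongs to $\mathbf U_T$ and has norm $\lesssim\eta^{c/2}$. By continuity of the state, $P\mathbf y(T)=\mathbf 0$. □

**Remark 4.5.** Free solutions decay exponentially. Hence, for every $r>0$, every initial state can be driven to zero in finite time under the constraint $\|\mathbf f(t)\|\le r$ considered in [16].

**5. Global controllability and the minimal time.** Let $\mathcal T(R)$ be the infimum of all $T$ such that every state of norm at most $R$ can be driven to zero in time $T$. If silent modes exist, we put $\lambda_*=\nu_0\kappa_*/\sigma$. The minimum $\kappa_*$ is attained, since each $\kappa$ in (1.2) is a Dirichlet eigenvalue of $D$.

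For large fields, we compare (2.4) with the problem (2.5) in which $\nu_*\equiv\nu_0$ and $\mathbf g=\mathbf 0$. We call it the *non-magnetic problem*.

**Lemma 5.1.** *Let $T>0$ and $\mathbf z_0\in\mathcal H_D$, and consider the final states of the non-magnetic problem for $\mathbf f\in\mathbf U_T$. If $D$ has no silent mode, they are dense in $\mathcal H_D$. Otherwise, the infimum of their norms is at most $e^{-\lambda_*T}\|\mathbf z_0\|$.*

*Proof.* Let $\boldsymbol\zeta$ be orthogonal to all states that can be reached from zero. By (2.8) and analyticity, $\mathbf w_\zeta(t)\perp\mathcal H_\omega$ for all $t>0$. By uniqueness of Dirichlet series, the same holds for each component $\mathbf w=\sum_{\lambda_j=\lambda}(\boldsymbol\zeta,P\mathbf w_j)\mathbf w_j$.

Thus $\mathbf b=\operatorname{curl}\mathbf w$ vanishes in $\omega$. It is harmonic in the connected set $\Omega_a$, so it vanishes there. Its curl and divergence are square integrable in $\Omega$, whence $\mathbf b\in\mathbf H_0^1(D)$. Taking the curl of the eigenvalue equation shows that $\mathbf b$ solves (1.2) with $\kappa=\sigma\lambda/\nu_0$.

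Consequently, $\boldsymbol\zeta=\mathbf 0$ if there is no silent mode. Otherwise, $\boldsymbol\zeta$ involves only eigenvalues $\lambda\ge\lambda_*$, so that $(S(T)\mathbf z_0,\boldsymbol\zeta)\le e^{-\lambda_*T}\|\mathbf z_0\|\|\boldsymbol\zeta\|$. Both claims follow. □

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *If $D$ has no silent mode, then every $\mathbf z_0\in\mathcal H_D$ can be driven to zero in every time $T>0$. Moreover, the states reachable from $\mathbf z_0$ at time $T$ are dense in $\mathcal H_D$.*

(ii) *If $D$ has a silent mode, then $\mathcal T(R)\le\lambda_*^{-1}\log R+C$ for $R\ge1$.*

(iii) *If $D$ is simply connected and has a silent mode, then the reachable states are not dense for any $\mathbf z_0$ and $T$, and*

$$\Big|\mathcal T(R)-\frac{\sigma}{\nu_0\kappa_*}\log R\Big|\le C\quad\text{for }R\ge1.$$

*Proof.* Let $\mathbf y$ solve (2.4), and let $\tilde{\mathbf y}$ solve the non-magnetic problem with the same data. By (2.2), the residual in (2.9) is bounded independently of the data. Therefore

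$$\|P(\mathbf y-\tilde{\mathbf y})(t)\|\lesssim\min\{1,\sqrt t\}\tag{5.1}$$

for all initial states and all controls.

(i) Fix a target and a tolerance. Choose $t>0$ so small that the error in (5.1) is below half the tolerance, and apply Lemma 5.1 on an interval of length $t$. This steers any initial state to within the tolerance of the target. Doing so at the end of $(0,T)$ proves density. Doing so at the beginning, with target zero and a sufficiently small tolerance, allows us to finish before time $T$ by Theorem 4.4.

(ii) By Lemma 5.1 and (5.1), a state of norm at most $R$ can be brought into a fixed ball in time $1+\lambda_*^{-1}\log R$. After a fixed time of free decay, Theorem 4.4 applies.

(iii) Let $\mathbf b$ be a silent mode with $\kappa=\kappa_*$, extended by zero. Then $\mathbf b$ and $\operatorname{curl}\mathbf b$ belong to $\mathcal H_D$. Since $\Omega$ is simply connected, $\mathbf b=\operatorname{curl}\mathbf w$ for some $\mathbf w\in\mathbf V$ [3, Thm. 3.17]. The field $\kappa_*P\mathbf w-\operatorname{curl}\mathbf b\in\mathcal H_D$ is curl free in the simply connected domain $D$. It is therefore a gradient there, and so it vanishes. We normalize $\|P\mathbf w\|=1$. For all $\mathbf v\in\mathbf V$,

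$$(\operatorname{curl}\mathbf v,\mathbf b)=\kappa_*(P\mathbf v,\mathbf w).\tag{5.2}$$

Any $\mathbf f\in\mathcal H_{\Omega_a}$ can be written as $\operatorname{curl}\operatorname{curl}\mathbf v$ with $\mathbf v\in\mathbf V$. Then $\operatorname{curl}\mathbf v$ is a gradient in $D$, so $(\mathbf f,\mathbf w)=(\operatorname{curl}\mathbf v,\mathbf b)=0$.

Test (2.4) with $\mathbf w$. By (5.2), the amplitude $u(t)=(P\mathbf y(t),\mathbf w)$ satisfies

$$\sigma u'+\nu_0\kappa_*u=\big(\nu_0\operatorname{curl}\mathbf y-\mathcal F(\cdot,\operatorname{curl}\mathbf y),\mathbf b\big).$$

By (2.2), the right-hand side is bounded independently of the data. Hence $|u(T)-e^{-\lambda_*T}u(0)|\le C$ for every control, which rules out density. If $\mathbf z_0=RP\mathbf w$ is driven to zero in time $T$, then $Re^{-\lambda_*T}\le C$. Together with (ii), this proves the estimate. □

**Remark 5.3.** The nonlinearity is essential. Let $D$ be as in (iii), and let the material be linear, $\nu_D\equiv\nu_1$. The same test gives $\sigma u'+\nu_1\kappa_*u=0$ for every current in the air. A state with $u(0)\ne0$ can then never be driven to zero, however small it is and even if $\omega=\Omega_a$.

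We close by applying Theorem 5.2 to three classes of conductors.

*Case (i): bodies of revolution.* Let $D$ be invariant under rotations about the $x_3$-axis. The fields $v(r,x_3)\mathbf e_\theta$ form a reducing subspace of the vector Dirichlet Laplacian, and they are divergence free. So silent modes exist.

For the ball $B(0,\ell)$, the first scalar Dirichlet eigenvalue is simple and carries no silent mode, by the argument of Case (ii) below. The second is $z_1^2/\ell^2$, where $z_1\approx4.493$ is the first positive zero of the spherical Bessel function $j_1$. It carries the silent mode $j_1(z_1|x|/\ell)\,\mathbf e_3\times x/|x|$. Thus

$$\mathcal T(R)=\frac{\sigma\ell^2}{\nu_0z_1^2}\log R+O(1).$$

*Case (ii): generic bodies.* Suppose that all scalar Dirichlet eigenvalues of $D$ are simple, as is the case for generic domains [14]. A silent mode would have the form $v\,\mathbf e$ with a constant vector $\mathbf e\ne\mathbf 0$ and $\mathbf e\cdot\nabla v=0$. Since $v\in H_0^1(D)$, this forces $v=0$. Hence $\mathcal T(R)=0$ for all $R$.

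*Case (iii): two flat patches.* Suppose that $\Gamma$ contains two non-parallel flat open pieces, however small, with normals $\mathbf n_1$ and $\mathbf n_2$. For a silent mode, $\mathbf b\cdot\mathbf n_i$ has zero Cauchy data on the $i$-th piece, because $\operatorname{div}\mathbf b=0$. By unique continuation, it vanishes in $D$. Then $\mathbf b=v\,\mathbf n_1\times\mathbf n_2$, and $v=0$ as in Case (ii). Again $\mathcal T(R)=0$ for all $R$.

**REFERENCES**

[1] G. Alessandrini, L. Rondi, E. Rosset, and S. Vessella. The stability for the Cauchy problem for elliptic equations. *Inverse Problems*, 25:123004, 2009.

[2] A. Alonso Rodríguez, J. Camaño, and A. Valli. Inverse source problems for eddy current equations. *Inverse Problems*, 28:015006, 2012.

[3] C. Amrouche, C. Bernardi, M. Dauge, and V. Girault. Vector potentials in three-dimensional non-smooth domains. *Math. Methods Appl. Sci.*, 21:823–864, 1998.

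[4] F. Bachinger, U. Langer, and J. Schöberl. Numerical analysis of nonlinear multiharmonic eddy current problems. *Numer. Math.*, 100:593–616, 2005.

[5] N. Cîndea and G. Lacour. Null controllability of quasilinear parabolic equations with gradient dependent coefficients. arXiv:2304.08022, 2023.

[6] J.-M. Coron, S. Guerrero, and L. Rosier. Null controllability of a parabolic system with a cubic coupling term. *SIAM J. Control Optim.*, 48:5629–5653, 2010.

[7] C. M. Dafermos. On the existence and the asymptotic stability of solutions to the equations of linear thermoelasticity. *Arch. Rational Mech. Anal.*, 29:241–271, 1968.

[8] J. I. Díaz and Á. M. Ramos. Some results about the approximate controllability property for quasilinear diffusion equations. *C. R. Acad. Sci. Paris Sér. I Math.*, 324:1243–1248, 1997.

[9] E. Fernández-Cara, J. Límaco, Y. Thamsten, and D. Menezes. Local null controllability of a quasi-linear system and related numerical experiments. *ESAIM Control Optim. Calc. Var.*, 29, Paper No. 27, 2023.

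[10] J. Le Rousseau and G. Lebeau. On Carleman estimates for elliptic and parabolic operators. Applications to unique continuation and control of parabolic equations. *ESAIM Control Optim. Calc. Var.*, 18:712–747, 2012.

[11] G. Lebeau and L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations*, 20:335–356, 1995.

[12] F. Marbach. Time-iteration methods for controllability. arXiv:2602.19272, 2026.

[13] W. McLean. *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press, 2000.

[14] A. M. Micheletti. Perturbazione dello spettro dell'operatore di Laplace, in relazione ad una variazione del campo. *Ann. Scuola Norm. Sup. Pisa*, 26:151–169, 1972.

[15] S. Nicaise, S. Stingelin, and F. Tröltzsch. On two optimal control problems for magnetic fields. *Comput. Methods Appl. Math.*, 14:555–573, 2014.

[16] S. Nicaise and F. Tröltzsch. Optimal control of some quasilinear Maxwell equations of parabolic type. *Discrete Contin. Dyn. Syst. Ser. S*, 10:1375–1391, 2017.

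[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. No. 5, École Polytechnique, 1981.

[18] F. Tröltzsch and A. Valli. Optimal voltage control of non-stationary eddy current problems. *Math. Control Relat. Fields*, 8:35–56, 2018.

[19] C. Weber. Regularity theorems for Maxwell's equations. *Math. Methods Appl. Sci.*, 3:523–536, 1981.

[20] I. Yousept. Optimal control of quasilinear $H(\operatorname{curl})$-elliptic partial differential equations in magnetostatic field problems. *SIAM J. Control Optim.*, 51:3624–3651, 2013.

[21] *Small time global controllability of Navier-Stokes equations*. Preprint, arXiv:2612.24492, 2026.
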